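# Shrinkage estimation for general convex sets: risk reduction from nonlinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

A normal mean vector lies in an arbitrary closed convex subset of $\mathbb R^n$, $n\ge3$, and the variance $\sigma^2$ is known. An estimator is constructed whose mean squared error never exceeds that of the maximum likelihood estimator by more than $\sigma^2/n^6$. It is strictly better everywhere if the set is a cone of statistical dimension at least three. Wherever the maximum likelihood estimator differs from every fixed affine projection by a fixed fraction of its risk, the new estimator saves a fixed fraction of that risk, with two qualifications. There is a remainder of order $\sigma^2$ times the square root of the degrees of freedom, up to a logarithm, and a small set of noise levels must be excluded. The constants do not depend on the set, the mean or the dimension. An example shows that no estimator can avoid exceptional noise levels.

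*Keywords:* Convex constraint; Degrees of freedom; Hermite expansion; Inadmissibility; Least squares; Target estimator

## 1. Introduction

Suppose that $y\sim\mathrm{Normal}(\theta,\sigma^2I_n)$, where $n\ge3$, $\sigma$ is known, and $\theta$ lies in a closed convex set $\Omega$. The maximum likelihood estimator is $\tilde\theta=\Pi(y)$, the point of $\Omega$ nearest to $y$. For polyhedral cones with linearly independent constraints, Amirdjanova and Woodroofe (2004) improved on $\tilde\theta$ by shrinking it towards a prescribed target. The saving guaranteed by their bound fades as $\theta$ moves away from the target. This leaves a basic question. For which sets, and at which means, can a fixed *fraction* of the risk be removed without prior knowledge of a good target?

There is one obvious obstruction. If $\Omega$ is an affine subspace, then $\tilde\theta$ is minimax with constant risk, and no fixed fraction can be saved everywhere. The main result says that, apart from a remainder term and a small set of noise levels, resemblance to this case is the only obstruction.

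To state it, fix $\theta\in\Omega$ and write
$$R(\sigma)=E_{\theta,\sigma}\|\tilde\theta-\theta\|^2,\qquad d(\sigma)=E_{\theta,\sigma}[\operatorname{div}\Pi(y)]$$
for the risk and the degrees of freedom. Nonlinearity is measured by
$$\Delta(\sigma)=\inf_{b,P}\ \max_{\sigma\le s\le2\sigma}E_{\theta,s}\|\tilde\theta-b-Py\|^2,\tag{1}$$
where $b$ ranges over $\mathbb R^n$ and $P$ over orthogonal projection matrices. Also let
$$\Lambda(\sigma)=\log\Big(n+\frac{\|\theta\|^2}{\sigma^2}\Big),\qquad K(\sigma)=\sigma^2\sqrt{[1+d(\sigma)]\Lambda(\sigma)}.$$
An estimator $\hat\theta$, depending only on $y$, $\sigma$ and $\Omega$, is constructed below. Its gain $\Gamma(\sigma)=R(\sigma)-E_{\theta,\sigma}\|\hat\theta-\theta\|^2$ is always at least $-\sigma^2/n^6$, and is positive for cones of statistical dimension at least three. Moreover, there are absolute constants $c,C>0$ such that, if $\Delta(\sigma)\ge\gamma R(\sigma)$ with $0<\gamma\le1$, then
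$$\Gamma(\sigma e^{-t})+\Gamma(\sigma)\ge c\,t^2\gamma^4R(\sigma)-CK(\sigma)\qquad\text{for all }0<t\le c\gamma^4.\tag{2}$$
So, when $K$ is negligible compared with $R$, the noise levels at which a nonlinear projection escapes improvement by a fixed fraction are confined to a few short intervals in each range $[\sigma,2\sigma]$. Such levels do occur: (2) has no analogue for a single noise level, whatever the estimator.

Section 2 describes how a projection responds to a change in the noise level. Section 3 shows that the error of a nonlinear projection is correlated with directions that can be computed from the data, and Section 4 turns this into (2). Section 5 checks the nonlinearity condition when the squared bias is of order $n\sigma^2$ and, at some noise levels, when the degrees of freedom follow a power law. It also contains the example of an exceptional level.

Sengupta and Sen (1991) and Ouassou and Strawderman (2002) give other shrinkage estimators for cones, and Shao and Strawderman (1996) treat the half-line. For general convex sets, Chatterjee (2014) proved that no estimator beats $\tilde\theta$ everywhere by more than a universal factor; see also Chen et al. (2017) and Kur et al. (2023). Inequality (2) is a result of the same generality in the opposite direction. Celentano and Montanari (2022) find gaps between convex and Bayes procedures for Gaussian designs and product priors. Liu (2026) asks whether one regularizer can produce the posterior means at two noise levels, and obtains excess risk bounds that depend on the prior. The bound here holds at each $\theta$, with constants that are free of the dimension.

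## 2. Preliminaries

Throughout, $\Omega$ has more than one point, $Z$ is standard normal in $\mathbb R^n$, and $c,C$ denote positive absolute constants that may change from line to line. The projection satisfies
$$\langle y-\Pi(y),x-\Pi(y)\rangle\le0,\qquad x\in\Omega,\tag{3}$$
and therefore
$$\|\Pi(y)-\Pi(y')\|^2\le\langle\Pi(y)-\Pi(y'),y-y'\rangle.\tag{4}$$
It is the gradient of the convex function $(\|y\|^2-\|y-\Pi(y)\|^2)/2$. So, outside a null set, it has a symmetric Jacobian $A(y)$ with eigenvalues in $[0,1]$. Put $A=0$ on the null set. Since $\Pi$ is constant on the ray from $\Pi(y)$ through $y$,
$$A(y)(y-\theta)=A(y)(\Pi(y)-\theta).\tag{5}$$

Let $\mathcal H$ be the Hilbert space of maps $F:\mathbb R^n\to\mathbb R^n$ with inner product $\langle F,G\rangle_*=E\langle F(Z),G(Z)\rangle$. Define
$$F_s(z)=\Pi(\theta+sz)-\theta,\qquad W_s(z)=A(\theta+sz)F_s(z).$$
Then $\|W_s\|_*^2\le\|F_s\|_*^2=R(s)$. The monotonicity properties in the next lemma and the inequality $R(s)\le s^2d(s)$ are essentially known; see Meyer and Woodroofe (2000), Oymak and Hassibi (2016) and Han (2022).

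**Lemma 1.** *Let $0<r\le s$.*

(a) *$F_s-F_r=\int_r^sW_u\,du/u$. The function $R(s)$ is non-decreasing, $R(s)/s^2$ is non-increasing, and $\|F_s-F_r\|_*\le\sqrt{R(s)}\log(s/r)$.*

(b) *$\langle F_s-F_r,(s/r)F_r-F_s\rangle_*\ge0$.*

(c) *$R(s)\le s^2d(s)\le ns^2$, $d(s)$ is non-increasing, $sd(s)$ is non-decreasing, and*
$$2s\,d(s)=\frac{R(s)}s+\int_0^s\frac{R(u)}{u^2}\,du.\tag{6}$$

(d) *$\Delta(s)\le4R(s)$. If $s\le2r$, then $|\sqrt{\Delta(s)}-\sqrt{\Delta(r)}|\le C\sqrt{R(s)}\log(s/r)$.*

**Proof.** For each $z$, $F_s(z)$ is Lipschitz in $s$. By (5) and Fubini's Theorem, its derivative is $A(\theta+sz)z=W_s(z)/s$ for almost every $(s,z)$. Thus $R'(s)=2\langle F_s,W_s\rangle_*/s$ lies in $[0,2R(s)/s]$, and (a) follows.

By (3), $\langle rz-F_r,F_s-F_r\rangle\le0$ and $\langle sz-F_s,F_r-F_s\rangle\le0$. Multiplying the first inequality by $s/r$ and adding the second gives (b).

Stein's (1981) identity gives $sd(s)=E\langle F_s(Z),Z\rangle$. The derivative of this expression is $E\langle A(\theta+sZ)Z,Z\rangle=R'(s)/(2s)\ge0$. Since $d\le n$ and $R(u)\le nu^2$, integration by parts yields (6). The remaining assertions in (c) follow from (6) and the monotonicity of $R(u)/u^2$.

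For (d), write
$$\sqrt{\Delta(s)}=\inf_{b,P}\max_{1\le\kappa\le2}\|F_{\kappa s}-b-\kappa sPz\|_*.$$
The choice $b=0$, $P=0$ gives $\Delta(s)\le R(2s)\le4R(s)$. Any pair that does at least as well has $s\|P\|_F\le3\sqrt{R(s)}$, where $\|\cdot\|_F$ is the Frobenius norm. The same holds with $r$ in place of $s$. For such pairs, (a) shows that exchanging $r$ and $s$ changes the displayed norm by at most $C\sqrt{R(s)}\log(s/r)$. □

Every $F\in\mathcal H$ has an orthogonal Hermite expansion $F=\sum_{k\ge0}F^{(k)}$, where $F^{(k)}$ has degree $k$. For $0<a\le1$, let $T_aF=\sum_ka^kF^{(k)}$. Mehler's formula states that, if $Z$ and $Z'$ are standard and jointly normal with cross-covariance $aI_n$, then
$$E\langle F(Z),G(Z')\rangle=\langle F,T_aG\rangle_*;\tag{7}$$
see Janson (1997). By Stein's identity, $F_s^{(1)}(z)=sM_sz$, where $M_s=EA(\theta+sZ)$.

The next lemma combines the inequality in Lemma 1(b) with two inner products to produce a sum of squares.

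**Lemma 2.** *Let $1<\kappa\le2$ and $1/2\le r<1$, and let $F,J\in\mathcal H$ satisfy $\langle J-F,\kappa F-J\rangle_*\ge0$. Put $G=T_{1/\kappa}J-F$, $F^+=\sum_{k\ge2}F^{(k)}$, and*
$$Q=(\kappa-1)\langle F,G\rangle_*-\frac{\kappa^2-1}{1-r}\langle(I-T_r)F,G\rangle_*.$$
*Then*
$$(\kappa-1)^2\|F^+\|_*^2\le4Q,\qquad\|J-F^{(0)}-\kappa F^{(1)}\|_*^2\le21Q+3\|F^+\|_*^2.$$

**Proof.** Let $Y=J-F$ and $\mu_k=(\kappa+1)(1-r^k)/(1-r)-1$. Then
$$Q=-(\kappa-1)\sum_k\mu_k\langle F^{(k)},G^{(k)}\rangle_*,\qquad G^{(k)}=\kappa^{-k}Y^{(k)}-(1-\kappa^{-k})F^{(k)}.$$
Using the hypothesis and completing squares,
$$Q\ge Q-\langle Y,(\kappa-1)F-Y\rangle_*=\sum_k\|Y^{(k)}-\beta_kF^{(k)}\|_*^2+\sum_k\nu_k\|F^{(k)}\|_*^2,\tag{8}$$
where
$$\beta_k=\tfrac12(\kappa-1)(1+\mu_k\kappa^{-k}),\qquad\nu_k=(\kappa-1)\mu_k(1-\kappa^{-k})-\beta_k^2.$$
Since $\mu_0=-1$ and $\mu_1=\kappa$, it follows that $\beta_0=\nu_0=\nu_1=0$ and $\beta_1=\kappa-1$.

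For $k\ge2$, let $S=\sum_{i=1}^k\kappa^{-i}$ and $x=\mu_kS$, so that $\nu_k=(\kappa-1)^2x-\beta_k^2$. Here $\kappa+1\le\mu_k\le k(\kappa+1)$, and $S$ is at least as large as both $(\kappa+1)/\kappa^2$ and $k\kappa^{-k}$. Hence
$$x\ge(1+1/\kappa)^2\ge\tfrac94,\qquad\mu_k\kappa^{-k}\le\tfrac x2,\qquad(\mu_k\kappa^{-k})^2\le x(\kappa+1)\kappa^{-k}\le2x.$$
Thus $\beta_k^2\le(\kappa-1)^2(1+3x)/4$ and $\nu_k\ge(\kappa-1)^2(x-1)/4$. In particular, $\nu_k\ge(\kappa-1)^2/4$ and $\beta_k^2\le7\nu_k$.

The first assertion now follows from (8). So does the second, because
$$J-F^{(0)}-\kappa F^{(1)}=\sum_k(Y^{(k)}-\beta_kF^{(k)})+\sum_{k\ge2}\beta_kF^{(k)}+F^+.\qquad\square$$

## 3. The target directions

The directions of shrinkage are obtained by adding noise to the data and refitting, a device related to bagging (Breiman, 1996) and to simulation-extrapolation (Cook and Stefanski, 1994). Let $B$ be a standard Brownian motion in $\mathbb R^n$, and put
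$$y_s=\theta+B(s^2),\quad Z_s=B(s^2)/s,\quad X_s=\Pi(y_s)-\theta=F_s(Z_s),\quad A_s=A(y_s).$$
For $s\le v$, the cross-covariance of $Z_s$ and $Z_v$ is $(s/v)I_n$.

Let $a$ and $\omega$ be uniform on $[1,4]$ and $[0,1]$, independent of each other and of $B$. Let $\mathcal G(s)$ consist of the following $n^2+n+2\le2n^2$ random vectors:
$$\begin{gathered}
X_{s\exp(k/n^2)}-X_s\quad(1\le k\le n^2),\qquad X_{as}-X_s,\\
A_{as}(X_{as}-X_s),\qquad A_{s\exp(2^{-i}\omega)}(X_{as}-X_s)\quad(1\le i\le n).
\end{gathered}$$
All of them can be simulated from $y_s$ and $s$ without knowledge of $\theta$. Define
$$H(s)=E\max_{g\in\mathcal G(s)}\Big\langle X_s,\frac g{\|g\|}\Big\rangle^2,$$
with $0/0=0$. By Schwarz's inequality and Lemma 1(a), each member $g$ of the list satisfies
$$E|\langle X_s,g\rangle|\le5\sqrt{H(s)R(s)}.\tag{9}$$

The following proposition is the main step. It shows that $H$ cannot be small at two nearby noise levels unless the projection is nearly affine.

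**Proposition 1.** *If $n^{-1/2}\le t\le1/2$ and $r=se^{-t}$, then*
$$\Big[\frac{\Delta(s)}{R(s)}\Big]^2\le C\Bigg\{\sqrt t+\frac1t\sqrt{\frac{H(r)+H(s)}{R(s)}}\Bigg\}.$$

**Proof.** By rescaling, suppose that $s=1$. Write $R=R(1)$, $F=F_1$, $T=T_r$, and
$$\varepsilon^2=\frac{H(r)+H(1)}R,\qquad\eta=\sqrt t+\frac\varepsilon t.$$
The claim is that $\Delta(1)\le C\sqrt\eta\,R$. By Lemma 1(d), it may be assumed that $\eta\le1$. Let
$$p(x,v)=E\langle X_x,X_v-X_x\rangle,\qquad q(x,u,v)=E\langle X_x,A_u(X_v-X_x)\rangle.$$
Since $2/r\le4$, conditioning on $a$ and $\omega$ in (9) gives
$$\int_1^2\big\{|p(r,\kappa)|+|p(1,\kappa)|+|q(1,\kappa,\kappa)|\big\}\,d\kappa\le C\varepsilon R,\tag{10}$$
$$\int_1^2\!\int_r^1|q(r,u,\kappa)|\,\frac{du}u\,d\kappa\le Ct\varepsilon R.\tag{11}$$
For (11), use the index $i$ for which $2^{-i-1}<t\le2^{-i}$.

Next, by (7), $p(r,re^t)=\langle F_r,T_{e^{-t}}F_{re^t}\rangle_*-R(r)$. With $r$ fixed, round $t$ up to a multiple of $n^{-2}$. This changes the expression by at most $CRn^{-2}/t$, by Lemma 1(a) and the bound $ke^{-kt}\le1/t$. Since $n^{-2}\le t^4$, (9) gives
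$$|p(r,1)|\le C(\varepsilon+t^3)R\le Ct\eta R.\tag{12}$$

*Step 1: comparison of the two noise levels.* By (12) and Lemma 1(a),
$$\langle F_r,(I-T)F_r\rangle_*=-p(r,1)+\langle F_r,T(F-F_r)\rangle_*\le CtR.$$
Since $0\le I-T\le I$, it follows that $\|(I-T)F\|_*\le C\sqrt{tR}$. It also follows that, for $r\le u\le1$,
$$E\|X_u-X_r\|^2\le2\|F_u-F_r\|_*^2+4\langle F_r,(I-T_{r/u})F_r\rangle_*\le CtR.\tag{13}$$
For $1<\kappa\le2$, let $G_\kappa=T_{1/\kappa}F_\kappa-F$. Because $(1-r^k)\kappa^{-k}\le tk\kappa^{-k}\le t/(\kappa-1)$,
$$\|(I-T)G_\kappa\|_*\le\frac{C\sqrt{tR}}{\kappa-1}.\tag{14}$$

By (7), $\langle J,T_uG_\kappa\rangle_*=E\langle J(Z_u),X_\kappa-X_1\rangle$ for $J\in\mathcal H$ and $u\le1$. Writing $F=F_r+\int_r^1W_u\,du/u$ therefore leads to
$$\langle(I-T)F,G_\kappa\rangle_*=p(1,\kappa)-p(r,\kappa)+p(r,1)-\int_r^1\langle W_u,TG_\kappa\rangle_*\frac{du}u.\tag{15}$$
In the integrand, $T$ may be replaced by $T_u$ at a cost of at most $C\sqrt t\,R/(\kappa-1)$, by (14) and the inequality $0\le u^k-r^k\le1-r^k$. Moreover,
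$$\langle W_u,T_uG_\kappa\rangle_*=E\langle X_u,A_u(X_\kappa-X_1)\rangle,$$
and this differs from $q(r,u,\kappa)$ by at most $C\sqrt t\,R$, by (13). Combining (15) with (10)–(12),
$$\int_1^2(\kappa-1)\,|\langle(I-T)F,G_\kappa\rangle_*|\,d\kappa\le Ct\eta R.\tag{16}$$

*Step 2: the projection is nearly affine.* By Lemma 1(b), Lemma 2 applies with $J=F_\kappa$. Call the resulting quantity $Q(\kappa)$. Since $\langle F,G_\kappa\rangle_*=p(1,\kappa)$ and $1-r\ge t/2$, (10) and (16) imply $\int_1^2Q(\kappa)\,d\kappa\le C\eta R$. Let
$$b=F^{(0)},\qquad M=M_1,\qquad\ell(\kappa)=\|F_\kappa-b-\kappa Mz\|_*^2.$$
Then $\ell(1)=\|F^+\|_*^2$, and integrating the two conclusions of Lemma 2 gives
$$\ell(1)+\int_1^2\ell(\kappa)\,d\kappa\le C\eta R.\tag{17}$$

Since $\|M\|_F^2\le R$, the function $\sqrt\ell$ has Lipschitz constant $2\sqrt R$ on $[1,2]$ and is at most $3\sqrt R$. So, if $\ell^*$ is the maximum of $\ell$, then $\ell\ge\ell^*/4$ on an interval of length $\sqrt{\ell^*/R}/8$. With (17), this yields
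$$\ell^*\le C\eta^{2/3}R.\tag{18}$$

*Step 3: $M$ is nearly a projection matrix.* Let $\xi=X_\kappa-X_1$ and $\xi^\circ=M(y_\kappa-y_1)$. Then $E\|\xi-\xi^\circ\|^2\le2\ell(\kappa)+2\ell(1)$, and
$$q(1,\kappa,\kappa)=E\langle A_\kappa X_\kappa,\xi\rangle-E\langle A_\kappa\xi,\xi\rangle.$$
Replacing $\xi$ by $\xi^\circ$ changes the right side by at most $C\sqrt{R[\ell(\kappa)+\ell(1)]}$.

With $\chi=1-\kappa^{-2}$, write $y_\kappa-y_1=\chi\kappa Z_\kappa+\sqrt\chi\,Z'$, where $Z'$ is standard normal and independent of $Z_\kappa$. Let
$$\varphi(\kappa)=\langle F_\kappa-b-\kappa Mz,Mz\rangle_*.$$
Then $|\varphi|\le\sqrt{R\ell}$ and $\varphi'(\kappa)=\langle W_\kappa,Mz\rangle_*/\kappa-\operatorname{tr}M^2$ for almost every $\kappa$. Consequently,
$$E\langle A_\kappa X_\kappa,\xi^\circ\rangle=\chi\kappa^2[\varphi'(\kappa)+\operatorname{tr}M^2],$$
$$E\langle A_\kappa\xi^\circ,\xi^\circ\rangle\le\chi^2\kappa^2\operatorname{tr}M^2+\chi\operatorname{tr}(M_\kappa M^2).$$
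Comparing first Hermite components shows that $\kappa^2\|M_\kappa-M\|_F^2\le\ell(\kappa)$. Hence $\operatorname{tr}(M_\kappa M^2)\le\operatorname{tr}M^3+\sqrt{R\ell(\kappa)}$. Since $\chi\kappa^2(1-\chi)=\chi$, these relations give
$$q(1,\kappa,\kappa)\ge(\kappa^2-1)\varphi'(\kappa)+\chi\operatorname{tr}(M^2-M^3)-C\sqrt{R[\ell(\kappa)+\ell(1)]}.$$
Multiply by $2-\kappa$ and integrate over $[1,2]$. The term containing $\varphi'$ may be integrated by parts with no boundary contribution. So, by (10) and (17),
$$\operatorname{tr}(M^2-M^3)\le C\sqrt\eta\,R.$$

Let $P$ project onto the span of the eigenvectors of $M$ with eigenvalues above $1/2$. Since $\min(x,1-x)^2\le2x^2(1-x)$ on $[0,1]$, it follows that $\|M-P\|_F^2\le C\sqrt\eta\,R$. Finally, by (18),
$$\Delta(1)\le2\ell^*+8\|M-P\|_F^2\le C\sqrt\eta\,R.\qquad\square$$

## 4. Shrinkage estimation

*The estimator.* A direction and a step length must be chosen from the data. This is done with the Gaussian splitting used in selective inference (Tian and Taylor, 2018; Leiner et al., 2021). Let $z$ be standard normal and independent of $y$. For $j=1,\dots,n$, let
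$$U_j=y+\sigma z/\sqrt j,\qquad V_j=y-\sigma\sqrt j\,z,\qquad\tau_j=\sigma\sqrt{1+1/j}.$$
For each $j$, the vectors $U_j\sim\mathrm{Normal}(\theta,\tau_j^2I_n)$ and $V_j\sim\mathrm{Normal}(\theta,(1+j)\sigma^2I_n)$ are independent.

Using further randomization, independent of $(y,z)$, construct a list from $U_j$ exactly as $\mathcal G(\tau_j)$ is constructed from $y_{\tau_j}$. Let $\mathcal E_j$ consist of the vectors $\pm g/\|g\|$ with $g$ in this list. Put
$$\psi(x)=\frac1{n^6+\|x\|^2/\sigma^2},\qquad\lambda_j=\sigma\sqrt{6(1+j)\log[1/\psi(U_j)]},$$
$$\rho=\max_{j\le n}\max_{w\in\mathcal E_j}\big(\langle\tilde\theta-V_j,w\rangle-\lambda_j\big)_+.$$
Let $w^*$ be the first vector that attains the maximum. The target estimator is
$$\theta^\circ=\tilde\theta-\rho w^*.$$
It is the projection of $\tilde\theta$ onto the most distant of the half-spaces $\{x:\langle x-V_j,w\rangle\le\lambda_j\}$, all of which contain $\theta$ with high probability.

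The statistical dimension of a cone $\Omega$ is $E\|\Pi(Z)\|^2$. If $\Omega$ is a cone of statistical dimension at least three, let $h(y)=\psi(y)\tilde\theta$. Otherwise, let $h=0$. The proposed estimator is
$$\hat\theta=\Pi\Big(\tfrac12E[\theta^\circ\mid y]+\tfrac12[\tilde\theta-h(y)]\Big).$$
The conditional expectation averages only over the auxiliary randomization. Since $\Pi$ is a contraction that fixes $\theta$, convexity of the loss gives
$$2\Gamma(\sigma)\ge\big[R(\sigma)-E\|\theta^\circ-\theta\|^2\big]+\big[R(\sigma)-E\|\tilde\theta-h-\theta\|^2\big].\tag{19}$$

**Lemma 3.** *For all $\theta\in\Omega$ and $1\le j\le n$,*
$$R(\sigma)-E\|\theta^\circ-\theta\|^2\ge\tfrac12E\rho^2-\tfrac14\sigma^2\psi(\theta),\tag{20}$$
$$H(\tau_j)\le4E\rho^2+C\sigma^2\big[d(\sigma)/j+j\Lambda(\sigma)\big].\tag{21}$$

**Proof.** Let $\zeta=\max_j\max_{w\in\mathcal E_j}(\langle\theta-V_j,w\rangle-\lambda_j)_+$. On $\{\rho>0\}$, the definitions give $\langle\tilde\theta-\theta,w^*\rangle\ge\rho-\zeta$. Thus
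$$\|\theta^\circ-\theta\|^2-\|\tilde\theta-\theta\|^2\le-\rho^2+2\rho\zeta\le-\tfrac12\rho^2+2\zeta^2.$$
A standard normal variable $N$ satisfies $E(|N|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$. Since $V_j$ is independent of $(\mathcal E_j,\lambda_j)$,
$$E\zeta^2\le\sum_{j=1}^n2n^2(1+j)\sigma^2E\psi(U_j)^3\le4n^{-8}\sigma^2\max_jE\psi(U_j).$$
Also, $\psi(U_j)/\psi(\theta)\le2+2\|U_j-\theta\|^2/(n^6\sigma^2)$, and the right side has expectation at most $3$. Therefore $E\zeta^2\le\sigma^2\psi(\theta)/8$, which proves (20).

Because $\mathcal E_j$ is symmetric, every $w\in\mathcal E_j$ satisfies
$$|\langle\Pi(U_j)-\theta,w\rangle|\le\rho+\|\Pi(U_j)-\tilde\theta\|+2\lambda_j+\zeta.$$
By (4), Stein's identity and Lemma 1(c),
$$E\|\Pi(U_j)-\tilde\theta\|^2\le E\langle\Pi(U_j)-\Pi(y),\sigma z/\sqrt j\,\rangle=\frac{\sigma^2d(\tau_j)}j\le\frac{\sigma^2d(\sigma)}j.$$
Jensen's inequality gives $E\lambda_j^2\le Cj\sigma^2\Lambda(\sigma)$, and (21) follows. □

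**Theorem 1.** *Let $\Omega\subseteq\mathbb R^n$ be closed and convex, with $n\ge3$. Then $\Gamma(\sigma)\ge-\sigma^2/n^6$ for all $\theta\in\Omega$ and $\sigma>0$. If $\Omega$ is a cone of statistical dimension at least three, then $\Gamma(\sigma)>0$ for all $\theta\in\Omega$ and $\sigma>0$.*

**Proof.** When $h=0$, the first assertion follows from (19) and (20). It remains to treat the cones. By the same two inequalities, it suffices to show that the second bracket in (19) is at least $\sigma^2\psi(\theta)/2$. The calculation follows the pattern of Amirdjanova and Woodroofe (2004).

Take $\sigma=1$, and write $D=\operatorname{tr}A(y)$. For a cone, $\langle y-\tilde\theta,\tilde\theta\rangle=0$ and $\|\tilde\theta\|\le\|y\|$. So, by Stein's identity, the bracket equals
$$E[2\operatorname{div}h-\|h\|^2]=E\big[2\psi(y)D-5\psi(y)^2\|\tilde\theta\|^2\big]\ge E[\psi(y)(2D-5)].$$
By Lemma 1,
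$$ED\ge\lim_{s\to\infty}R(s)/s^2=E\|\Pi(Z)\|^2\ge3.$$
Next, $\log\psi$ has Lipschitz constant $n^{-3}$. The Gaussian concentration bound $Ee^{x\|Z\|}\le\exp(x\sqrt n+x^2/2)$, valid for $x\ge0$, therefore gives
$$E\Big|\frac{\psi(y)}{\psi(\theta)}-1\Big|\le\exp\big(n^{-5/2}+\tfrac12n^{-6}\big)-1\le\frac1{4n}.$$
Since $|2D-5|\le2n$, it follows that $E[\psi(y)(2D-5)]\ge\psi(\theta)/2$. □

*The size of the gain.* The main result can now be proved.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\Omega\subseteq\mathbb R^n$ be closed and convex, with $n\ge3$, and let $\theta\in\Omega$. If $0<\gamma\le1$ and $\Delta(\sigma)\ge\gamma R(\sigma)$, then*
$$\Gamma(\sigma e^{-t})+\Gamma(\sigma)\ge c\,t^2\gamma^4R(\sigma)-CK(\sigma)$$
*for all $0<t\le c\gamma^4$.*

**Proof.** Write $R,d,\Lambda,K$ for the values at $\sigma$, and take $c\le1/2$. Let $C_0\ge1$ be a large absolute constant. If $t^2\gamma^4R\le C_0K$, then the assertion follows from Theorem 1 for large $C$, because $K\ge\sigma^2$.

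Suppose, then, that $t^2\gamma^4R>C_0K$. Since $R\le\sigma^2d\le n\sigma^2$, it follows that $t\ge n^{-1/2}$, and that $j=\lceil\sqrt{d/\Lambda}\,\rceil$ satisfies $C_0\gamma^{-4}\le j\le n$. Let
$$s=\sigma\sqrt{1+1/j},\qquad r=se^{-t}.$$
Then $R\le R(s)\le2R$. If $C_0$ is large enough, Lemma 1(d) gives
$$\sqrt{\Delta(s)}\ge\sqrt{\gamma R}-C\sqrt R/j\ge\tfrac12\sqrt{\gamma R}.$$
So $\Delta(s)\ge\gamma R(s)/8$. For sufficiently small $c$, the term $C\sqrt t$ in Proposition 1 is at most $\gamma^2/128$. Hence there is an absolute $c'>0$ for which
$$H(r)+H(s)\ge c't^2\gamma^4R.$$

The second bracket in (19) is always non-negative. Apply (19)–(21), with this $j$, at the noise levels $\sigma e^{-t}$ and $\sigma$. Since $d(\sigma e^{-t})\le2d$ and $\Lambda(\sigma e^{-t})\le2\Lambda$,
$$\Gamma(\sigma e^{-t})+\Gamma(\sigma)\ge\frac{H(r)+H(s)}{16}-C\sigma^2\Big(\frac dj+j\Lambda\Big).$$
The proof is completed by noting that $d/j+j\Lambda\le3\sqrt{d\Lambda}$. □

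**Corollary 1.** *There are absolute constants $c,C>0$ for which the following holds. Fix $\Omega$ and $\theta$ as in Theorem 2, and let $\gamma,\delta\in(0,1]$. Call $\sigma$ exceptional if $\Delta(\sigma)\ge\gamma R(\sigma)$ but*
$$E_{\theta,\sigma}\|\hat\theta-\theta\|^2>(1-c\delta^2\gamma^{12})R(\sigma)+CK(\sigma).$$
*In any range $[\sigma_0,2\sigma_0]$, the logarithms of the exceptional values are covered by at most $C\gamma^{-4}$ intervals of total length at most $\delta$.*

**Proof.** Let $t_0\le1/2$ be the upper limit for $t$ in Theorem 2. Since $R$ is non-decreasing, the constants can be chosen so that no two exceptional values have a logarithmic ratio in $[\delta t_0/2,t_0]$. Divide the range of $\log\sigma$ into at most $2/t_0$ intervals of length at most $t_0$. Within each, the exceptional set has diameter at most $\delta t_0/2$. □

**Remarks.** (1) The remainder $K$ is negligible whenever $R/\sigma^2$ is large compared with $\sqrt{n\Lambda}$. If $R$ is of the same order as $\sigma^2d$, it is enough that $d$ be large compared with $\Lambda$.

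(2) The constants have not been optimized, and the guaranteed fraction is small. The results concern the order of the improvement, and they require that $\sigma$ be known.

## 5. Criteria and examples

*Large bias.* The first criterion applies when the risk is proportional to the dimension.

**Proposition 2.** *If $\theta\in\Omega$ and $\|E_{\theta,\sigma}\tilde\theta-\theta\|^2\ge\beta n\sigma^2$ with $\beta>0$, then $R(\sigma)\ge\beta n\sigma^2$ and $\Delta(\sigma)\ge\beta^2R(\sigma)$.*

**Proof.** The first assertion is clear. Given $P$, write $y=\theta+\sigma Z$ and $\tilde\theta-E\tilde\theta=\sigma PZ+\xi$. Then $E\|\xi\|^2\le E\|\tilde\theta-b-Py\|^2$ for every $b$. Since $R\le\sigma^2d$, Stein's identity gives
$$\beta n\sigma^2\le\sigma^2d-E\|\tilde\theta-E\tilde\theta\|^2=\sigma E\langle(I-2P)Z,\xi\rangle-E\|\xi\|^2\le\sigma\sqrt{nE\|\xi\|^2}.$$
Hence $\Delta\ge\beta^2n\sigma^2\ge\beta^2R$. □

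**Example** (*Positive semidefinite matrices*). Let $\Omega$ be the cone of positive semidefinite matrices in the space of symmetric $m\times m$ matrices, with the trace inner product and $m\ge3$. Here $n=m(m+1)/2$ and the statistical dimension is $n/2\ge3$. So $\hat\theta$ strictly dominates $\tilde\theta=y_+$, the positive part of $y$.

Suppose that $\theta$ has rank at most $m/2$. Let $G$ and $Y$ be the compressions of $y$ and $y_+$ to the kernel of $\theta$. Then $Y\succeq0$ and $Y\succeq G$, so $\operatorname{tr}Y\ge\operatorname{tr}G_+$. Since $G$ is a centered Gaussian symmetric matrix of order at least $m/2$, $E\operatorname{tr}G_+\ge c\sigma m^{3/2}$. The squared bias is therefore at least $(E\operatorname{tr}Y)^2/m\ge cn\sigma^2$.

By Proposition 2 and Corollary 1, $\hat\theta$ saves a fixed fraction of the risk at every such $\theta$, outside the exceptional noise levels, provided that $m^2/\Lambda$ is large. Neither the rank nor the kernel needs to be known.

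*Nonparametric rates.* The second criterion applies when the degrees of freedom grow like a power of $1/\sigma$ with exponent less than one.

**Corollary 2.** *Let $0<\alpha<1$ and $a_0\ge1$. There are positive constants $L,c_1,C_1$, depending only on $\alpha$ and $a_0$, with the following property. Suppose that $\theta\in\Omega$, $d(\sigma)\ge C_1\Lambda(\sigma)$, and*
$$d(s)\le a_0d(\sigma)(\sigma/s)^\alpha\qquad\text{for }0<s\le L\sigma.$$
*Then $E_{\theta,s}\|\hat\theta-\theta\|^2\le(1-c_1)R(s)$ on a set of $s\in[\sigma/L,2L\sigma]$ of logarithmic measure at least $c_1$.*

**Proof.** Constants in this proof may depend on $\alpha$ and $a_0$. Take $\sigma=1$ and write $d=d(1)$. Then $R(s)\le a_0d\,s^{2-\alpha}$ for $s\le L$. Splitting the integral in (6) at $x\in(0,1)$ gives
$$2d\le\frac{R(1)}x+\frac{a_0d\,x^{1-\alpha}}{1-\alpha}.$$
Choose $x$ so that the last term equals $d$. Then $R(1)\ge xd$.

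Choose an integer $L\ge2$ for which $a_0(L^{\alpha-2}+L^{-\alpha})\le x/2$. Let $s_k=\sqrt k/L$ and $R_k=R(s_k)$ for $1\le k\le L^4$. At $k=L^2$, linear interpolation between the first and last terms gives at most $R_1+L^{-2}R_{L^4}\le xd/2$, whereas $R_{L^2}\ge xd$. So
$$|R_k-2R_{k+1}+R_{k+2}|\ge cd$$
for some $k$. On the other hand, $\|b+sPz\|_*^2$ is affine in $s^2$ and $s_{k+2}\le2s_k$. The same second difference is therefore at most $C\sqrt{\Delta(s_k)R_k}$. Since $R_k\le L^2d$, it follows that $\Delta(s_k)\ge cR_k$.

By Lemma 1(d), there are constants $\gamma>0$ and $0<t\le1/4$, with $t$ in the range allowed by Theorem 2, for which $\Delta(s)\ge\gamma R(s)$ on $[s_k,s_ke^{2t}]$. On this interval, $R(s)\ge xd/L^2$ and $K(s)\le Cd/\sqrt{C_1}$. For large $C_1$, Theorem 2 then shows that, for each $s\in[s_k,s_ke^t]$, a fixed fraction of the risk is saved at $s$ or at $se^t$. □

**Example** (*Sobolev ellipsoids*). Let $\Omega=\{x:\sum_ii^{2m}x_i^2\le1\}$ with $m>1/2$, let $\theta\in\frac12\Omega$, and put $\alpha=2/(2m+1)$. The quantity
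$$v(s)=E\max_{x\in\Omega-\theta}\big\{s\langle Z,x\rangle-\tfrac12\|x\|^2\big\}=s^2d(s)-\tfrac12R(s)$$
lies between $s^2d(s)/2$ and $s^2d(s)$. Also, $\frac12\Omega\subseteq\Omega-\theta\subseteq2\Omega$. The multiplier $\lambda=s^{2-\alpha}$ gives
$$v(s)\le2\lambda+\sum_i\frac{s^2}{2(1+\lambda i^{2m})}\le C_ms^{2-\alpha}.$$
If $1\le\sigma^{-\alpha}\le n$, then taking $x_i=\frac12\sigma\operatorname{sign}(Z_i)$ for $i\le\sigma^{-\alpha}$, and $x_i=0$ otherwise, gives $v(\sigma)\ge c\sigma^{2-\alpha}$. So Corollary 2 applies for small $\sigma$, provided that $n\ge\sigma^{-\alpha}$ and $\log n=o(\sigma^{-\alpha})$.

*Exceptional noise levels.* The last result shows that Theorem 2 cannot be stated for a single noise level.

**Proposition 3.** *There are ellipsoids $\Omega_k$ and non-empty sets $S_k\subseteq\Omega_k$ such that, at $\sigma=1$ and uniformly over $\theta\in S_k$ as $k\to\infty$,*
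$$R=\tfrac12k+o(k),\qquad\Delta\ge\tfrac14k-o(k),\qquad K=o(k),$$
*but the minimax risk over $S_k$ is at least $\frac12k-o(k)$.*

**Proof.** For large $k$, define subsets of $\mathbb R^k\times\mathbb R^{k^2}$ by
$$\Omega_k=\{(x,x'):\|x\|^2+k\|x'\|^2\le3k/2\},\qquad S_k=\{(x,0):|\,\|x\|^2-k\,|\le k^{2/3}\}.$$
Write the observation as $(y,y')$. With probability tending to one it lies outside $\Omega_k$. Its projection is then $(y/(1+\lambda),\,y'/(1+k\lambda))$, where $\lambda>0$ solves
$$\frac{\|y\|^2}{k(1+\lambda)^2}+\frac{\|y'\|^2}{(1+k\lambda)^2}=\frac32.$$
The left side decreases in $\lambda$ and converges in probability to $2/(1+\lambda)^2+1/\lambda^2$, uniformly over $S_k$. Thus $\lambda\to1$ in probability. Since $\|\tilde\theta\|^2\le3k/2$, uniform integrability gives
$$E\|\tilde\theta-(y/2,0)\|^2=o(k).$$
It follows that $R=k/2+o(k)$. Every projection matrix $P$ satisfies $\|P-\operatorname{diag}(\frac12I_k,0)\|_F^2\ge k/4$, so $\Delta\ge k/4-o(k)$. The two components of $\tilde\theta$ have squared norms at most $3k/2$ and $3/2$. Hence $d=E\langle\tilde\theta,Z\rangle\le3k$ and $K=O(\sqrt{k\log k})$.

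For the minimax bound, it suffices to consider estimators with values in $\Omega_k$. Let $\theta=(x,0)$ with $x\sim\mathrm{Normal}(0,I_k)$. The Bayes risk for this prior is $k/2$. The event $\theta\notin S_k$ has probability $o(1)$ and, by Schwarz's inequality, contributes $o(k)$ to the average risk of any such estimator. So the maximum risk over $S_k$ is at least $k/2-o(k)$. □
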